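\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{times}
\usepackage{a4wide}

\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vphi}{\varphi}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{KLS isoperimetry up to a logarithm via a minimum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that isotropic, log-concave probability measures in $\RR^n$, $n \geq 2$, have Poincar\'e constant at most $C \log^2 n$, which implies the polylogarithmic bounds of Klartag and Lehec for the KLS and slicing problems. Stronger bounds are known. Our contribution is the proof, a second derivative test for one function of $n+1$ variables, which needs neither stochastic calculus nor optimal transport.
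\end{abstract}

\section{Introduction}

How large a hyperplane section can one always find in a convex body of volume one in $\RR^n$? Write $1/L_n$ for the largest $(n-1)$-dimensional volume that can be guaranteed. Bourgain's slicing problem asked whether $L_n$ is bounded, and much of the progress on it came through a stronger, isoperimetric question of Kannan, Lov\'asz and Simonovits (KLS) \cite{KLS}. See \cite{KL_survey} for a survey.

A probability measure $\mu$ with density $e^{-V}$ is \emph{log-concave} if $V: \RR^n \to \RR \cup \{+\infty\}$ is convex. It is \emph{isotropic} if it has barycenter $0$ and covariance matrix $\id$. Its \emph{Poincar\'e constant} $C_P(\mu)$ is the best constant in the inequality
\begin{equation}\label{eq_poincare}
\var_\mu(\vphi) \leq C_P(\mu) \int |\nabla \vphi|^2 \, d\mu
\end{equation}
for locally-Lipschitz $\vphi \in L^2(\mu)$. Its thin-shell and isoperimetric constants are given by
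\[
\sigma_\mu^2 = \frac{\var_\mu(|x|^2)}{n}, \qquad
\frac{1}{\psi_\mu} = \inf_S \frac{\int_{\partial S} e^{-V}}{\min\{\mu(S), 1 - \mu(S)\}},
\]
where $S$ ranges over open sets with smooth boundary and $0 < \mu(S) < 1$. Let $\sigma_n$ and $\psi_n$ be the suprema of these constants over isotropic, log-concave $\mu$ in $\RR^n$. For such $\mu$,
\begin{equation}\label{eq_chain}
L_n \leq C \sigma_n, \qquad \sigma_\mu^2 \leq 4 C_P(\mu), \qquad \psi_\mu^2 \leq C \cdot C_P(\mu).
\end{equation}
The first inequality is due to Eldan and Klartag \cite{EK}, the second is \eqref{eq_poincare} for $\vphi = |x|^2$, and the third is the Buser--Ledoux inequality \cite{buser, ledoux}. The KLS conjecture is the assertion that $\psi_n$ is bounded.

Eldan \cite{eldan} introduced stochastic localization in order to estimate $\psi_n$. After the work of Lee and Vempala \cite{LV} and of Chen \cite{chen}, this method led Klartag and Lehec \cite{KL} to
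\begin{equation}\label{eq_KL}
\psi_n \leq C (\log n)^5 \qquad \text{and} \qquad L_n, \sigma_n \leq C (\log n)^4 \qquad \qquad (n \geq 2).
\end{equation}
Klartag \cite{K_log} then obtained $\psi_n \leq C \sqrt{\log n}$, and Letwin \cite{letwin} lowered the exponent to $1/4$. The conjecture itself was recently proved by Bizeul, Klartag and Lehec \cite{BKL}, by Song and Zhang \cite{SZ}, and by Balasubramanian and Kasiviswanathan \cite{BaKa}. A short proof using the moment map is presented by E.~Milman \cite{M_moment}.\footnote{That note also reports simplified proofs in a revised version of \cite{BKL} and in an unpublished manuscript. We have not seen these two texts.} Our aim is to reach \eqref{eq_KL} with as little machinery as possible.

\begin{theorem}\label{thm_main}
Let $n \geq 2$. Every isotropic, log-concave probability measure $\mu$ in $\RR^n$ satisfies
\[
C_P(\mu) \leq C (\log n)^2,
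\]
where $C > 0$ is a universal constant.
\end{theorem}

By \eqref{eq_chain}, each of $\psi_n$, $\sigma_n$ and $L_n$ is therefore at most $C \log n$, and \eqref{eq_KL} follows. To prove the theorem we restrict $\mu$ to a ball and multiply its density by $e^{\theta \cdot x - t|x|^2/2}$. We then minimize over $(t,\theta)$ an explicit combination of the spectral gap and the covariance matrix of the resulting measure. The second derivative test shows that the minimum cannot be small.

Two known routes to \eqref{eq_KL} are short. The one in \cite{K_log, KL_survey} uses It\^o calculus for a matrix-valued process, a stopping time and a martingale deviation bound. It also uses E.~Milman's theorem \cite{M_convexity} that concentration implies isoperimetry, which comes from the concavity of the isoperimetric profile. The one in \cite{M_moment}, which proves much more than we do, starts from the existence of moment measures \cite{CK}, together with Hessian bounds and regularity for their Monge--Amp\`ere equation. We need none of these tools. The proof of Theorem \ref{thm_main} rests on three textbook facts, stated in Section \ref{sec_tilts}, and on the stability of log-concavity under convolution.

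Several ingredients are borrowed, and we reprove them. The tilted measures and their differentiation formulas are those of stochastic localization \cite{eldan, LV}. Lemma \ref{lem_lich} and its proof are Klartag's \cite{K_log}. The third moment bound \eqref{eq_third} goes back to Eldan \cite{eldan}, and the smoothing of the operator norm is the one in \cite[Section 5]{KL}. These are also the ingredients of the proof in \cite{KL_survey}. A second derivative test over Gaussian tilts appears in \cite{BaKa}, where it bounds the norms of Appell polynomials by induction on the degree, starting from Letwin's inequality. What seems to be new here is to apply the test to the spectral gap itself, with a drift determined by the eigenfunction, and to control this drift by the logarithmic Sobolev inequality.

\medskip
We use $c, C, C', \ldots$ for positive universal constants that may differ between occurrences, except that $C_0$ is fixed in \eqref{eq_borell}. The scalar product is written $x \cdot y$ or $\langle x, y \rangle$. For a symmetric matrix $A$, the operator norm is $\|A\|$ and the Hilbert--Schmidt norm is $|A|$. Matrix inequalities are meant in the sense of quadratic forms. Smooth means $C^\infty$.

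\section{Log-concave measures under Gaussian tilts}\label{sec_tilts}

In Sections \ref{sec_tilts}--\ref{sec_cov} we fix $n \geq 2$, a smooth convex function $V : \RR^n \to \RR$ and a radius $R \geq 2n$. Set $B = \{ |x| \leq R \}$ and $p = \log R > 1$. For $t > 0$ and $\theta \in \RR^n$, let $\mu_{t,\theta}$ be the probability measure on $B$ with density proportional to
\[
e^{\theta \cdot x - t|x|^2/2 - V(x)}.
\]
We regard its barycenter $a$, its covariance matrix $A$ and its spectral gap $\lambda = 1/C_P(\mu_{t,\theta})$ as functions of $(t,\theta)$. The function
\[
\Phi = \frac{1}{p} \log \tr \, e^{pA} \qquad \text{is smooth and satisfies} \qquad \|A\| \leq \Phi \leq \|A\| + 1.
\]

Here are the three facts that we quote. In the first two, $\nu = \mu_{t,\theta}$ and $e^{-U}$ is its density, so that $\nabla^2 U \geq t \cdot \id$.

\begin{enumerate}
\item \emph{The Neumann eigenfunction.} Let $L = \Delta - \nabla U \cdot \nabla$. By Rellich's theorem and elliptic regularity (see \cite[Section 5.7]{taylor}), $\lambda > 0$ and there is a function $f$, smooth on the closed ball $B$, with
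\begin{equation}\label{eq_eigen}
Lf = -\lambda f, \qquad x \cdot \nabla f = 0 \ \text{ on } \partial B, \qquad \int f \, d\nu = 0, \qquad \int f^2 \, d\nu = 1.
\end{equation}
Integration by parts gives $\int \nabla f \cdot \nabla g \, d\nu = \lambda \int f g \, d\nu$ for every smooth $g$. In particular $\int |\nabla f|^2 d\nu = \lambda$.

\item \emph{The Bakry--\'Emery logarithmic Sobolev inequality} (see \cite[Section 3]{BL} for measures on convex sets). If $g$ is smooth and $\int g^2 d\nu = 1$, then
\begin{equation}\label{eq_lsi}
\int g^2 \log g^2 \, d\nu \leq \frac{2}{t} \int |\nabla g|^2 \, d\nu.
\end{equation}

\item \emph{Borell's lemma} (see \cite[Section 2.4]{BGVV}). There is a universal constant $C_0 \geq 1$ such that for any centered, log-concave random vector $Y$ and any unit vector $u$,
\begin{equation}\label{eq_borell}
\EE \exp \left( \frac{|Y \cdot u|}{C_0 \|\cov(Y)\|^{1/2}} \right) \leq 2,
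\qquad \text{and hence} \qquad \EE (Y \cdot u)^4 \leq C \|\cov(Y)\|^2.
\end{equation}
\end{enumerate}

Given a point $(t,\theta)$, which we call the \emph{base point}, choose $f$ as in \eqref{eq_eigen} and set
\[
b = \int x f^2 \, d\nu \in B, \qquad \qquad \cD = \partial_t + \frac{1}{2} \Delta_\theta + b \cdot \nabla_\theta.
\]
Both $f$ and $b$ stay frozen when we differentiate in $(t,\theta)$, so $\cD$ has constant coefficients. We will often use that $\cD \log F \leq \cD F / F$ for a positive, smooth function $F$. The next three lemmas hold for any base point.

\begin{lemma}[Klartag \cite{K_log}]\label{lem_lich}
We have $t \leq \lambda$ and $t \leq \lambda^2 \|A\|$.
\end{lemma}

The spectral gap need not be differentiable in $(t,\theta)$, but a smooth function touching it from above is enough for our purpose.

\begin{lemma}\label{lem_gap}
There is a smooth function $q \geq \lambda$ on $(0,\infty) \times \RR^n$ such that, at the base point,
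\[
q = \lambda \qquad \text{and} \qquad \cD \log q \leq \|A\|.
\]
\end{lemma}

\begin{lemma}\label{lem_cov}
At the base point,
\[
\cD \Phi \leq \left( \frac{C \lambda}{t} + \frac{2p}{\lambda} \right) \|A\|^2.
\]
\end{lemma}

The minimum principle turns these lemmas into a Poincar\'e inequality.

\begin{corollary}\label{cor_ball}
The measure $\nu_0 = \mu_{R^{-2},0}$ satisfies $C_P(\nu_0) \leq C e^{\|\cov(\nu_0)\|} (\log R)^2$.
\end{corollary}

\begin{proof}
On $[R^{-2}, 1] \times \RR^n$ consider
\[
J = \log \lambda + \Phi + \frac{P}{p}, \qquad \text{where} \qquad P = \log \left( 1 + \frac{|\theta|^2}{R^2} \right) - 3 \log t \geq 0.
\]
A small change of $(t,\theta)$ multiplies the density by a factor that is uniformly close to one on $B$, so $\lambda$ and $J$ are continuous. Since $\lambda \geq t \geq R^{-2}$, we have $J \to \infty$ as $|\theta| \to \infty$, uniformly in $t$. Thus $J$ attains its minimum, and we take a minimizer as the base point. We claim that at this point
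\begin{equation}\label{eq_claim}
\lambda e^{\|A\|} \geq c / p^2.
\end{equation}

If $t = 1$, this follows from $\lambda \geq t$. Suppose that $t < 1$. By Lemma \ref{lem_gap}, the smooth function $\tilde{J} = \log q + \Phi + P/p$ is also minimal at the base point. There we have $\nabla_\theta \tilde{J} = 0$ and $\Delta_\theta \tilde{J} \geq 0$. Also $\partial_t \tilde{J} \geq 0$, because $t$ is free to increase. Hence $\cD \tilde{J} \geq 0$. Since $|b| \leq R$ and $n \leq R^2$,
\[
\cD P \leq \frac{n + 2 b \cdot \theta}{R^2 + |\theta|^2} - \frac{3}{t} \leq 2 - \frac{3}{t} \leq - \frac{1}{t}.
\]
By Lemmas \ref{lem_gap} and \ref{lem_cov}, the inequality $t \cdot \cD \tilde{J} \geq 0$ therefore gives
\begin{equation}\label{eq_test}
\frac{1}{p} \leq t \|A\| + C \lambda \|A\|^2 + \frac{2pt}{\lambda} \|A\|^2.
\end{equation}
By Lemma \ref{lem_lich}, the right-hand side is at most
\[
\lambda \left( \|A\| + C \|A\|^2 + 2p \|A\|^3 \right) \leq C' p \, \lambda e^{\|A\|},
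\]
and \eqref{eq_claim} is proven.

As $e^J \geq \lambda e^{\|A\|}$, it follows that $e^J \geq c/p^2$ at the minimizer, and hence on the whole domain. At the point $(R^{-2}, 0)$ we have $P = 6p$, so there $c/p^2 \leq e^J \leq \lambda e^{\|A\| + 7}$.
\end{proof}

\begin{remark}
With $a$ in place of $b$, the operator $\cD$ is the generator of stochastic localization. The drift $a$ suits the covariance matrix, while the drift $b$ suits the spectral gap. Their difference produces the term $C\lambda/t$ in Lemma \ref{lem_cov}, and the term $\log t$ in $J$ pays for it. This step takes the place of the theorem from \cite{M_convexity}.
\end{remark}

Lemmas \ref{lem_lich} and \ref{lem_gap} are proven in Section \ref{sec_gap}, and Lemma \ref{lem_cov} in Section \ref{sec_cov}. In Section \ref{sec_proof} we check that a ball of radius $Cn$ suffices for an isotropic measure.

\section{The spectral gap and its eigenfunction}\label{sec_gap}

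Let $\nu$ and $f$ correspond to the base point, and put $v = \int x f \, d\nu = \int (x-a) f \, d\nu$. The Cauchy--Schwarz inequality in the direction of $v$ shows that
\begin{equation}\label{eq_v}
|v|^2 \leq \|A\|.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem_lich}]
Bochner's formula reads
\[
\tfrac{1}{2} L |\nabla f|^2 = |\nabla^2 f|^2 + \langle \nabla^2 U \, \nabla f, \nabla f \rangle + \nabla f \cdot \nabla L f \geq |\nabla^2 f|^2 + (t - \lambda) |\nabla f|^2.
\]
On $\partial B$ the vector $\nabla f$ is tangent to the sphere. Differentiating the identity $x \cdot \nabla f = 0$ in its direction gives $x \cdot \nabla |\nabla f|^2 = -2 |\nabla f|^2 \leq 0$ on $\partial B$. Thus $\int L |\nabla f|^2 d\nu \leq 0$ by the divergence theorem. We integrate Bochner's formula and then apply the Poincar\'e inequality to each partial derivative of $f$:
\[
\lambda (\lambda - t) \geq \int |\nabla^2 f|^2 \, d\nu \geq \lambda \left( \lambda - \Big| \int \nabla f \, d\nu \Big|^2 \right).
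\]
Hence $t \leq |\int \nabla f \, d\nu|^2 \leq \lambda$. Integration by parts against the coordinate functions gives $\int \nabla f \, d\nu = \lambda v$, so $t \leq \lambda^2 \|A\|$ by \eqref{eq_v}.
\end{proof}

All of our derivatives in $(t,\theta)$ come from one identity. Write $\cH = \partial_t + \frac{1}{2} \Delta_\theta$. For a continuous function $g$ on $B$, differentiation under the integral sign shows that
\begin{equation}\label{eq_heat}
I_g(t,\theta) := \int_B g(x) \, e^{\theta \cdot x - t|x|^2/2 - V(x)} \, dx \qquad \text{satisfies} \qquad \cH I_g = 0.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem_gap}]
Let $q$ be the Rayleigh quotient of the frozen function $f$:
\[
q(t,\theta) = \frac{\int |\nabla f|^2 \, d\mu_{t,\theta}}{\var_{\mu_{t,\theta}}(f)} = \frac{I_{|\nabla f|^2}}{G},
\qquad \text{where} \qquad G = I_{f^2} - \frac{I_f^2}{I_1} > 0.
\]
Then $q$ is smooth and $q \geq \lambda$, with equality at the base point. At this point $I_f = 0$ and $\nabla_\theta I_f = I_1 v$, and consequently
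\[
G = I_1, \qquad \nabla_\theta G = I_1 b, \qquad \cH G = - I_1 |v|^2.
\]
By \eqref{eq_heat} and the product rule, at the base point,
\[
0 = \cH (qG) = G \, \cH q + \nabla_\theta G \cdot \nabla_\theta q + q \, \cH G = I_1 \left( \cD q - q |v|^2 \right).
\]
Therefore $\cD \log q \leq \cD q / q = |v|^2 \leq \|A\|$.
\end{proof}

\section{Differentiating the covariance matrix}\label{sec_cov}

We begin with a standard entropy bound for the displacement of a barycenter. It will be used again in Section \ref{sec_proof}.

\begin{lemma}\label{lem_entropy}
Let $\eta$ be a log-concave probability measure in $\RR^n$, and let $h \, d\eta$ be a probability measure with a finite first moment. Then
\[
\Big| \int x h \, d\eta - \int x \, d\eta \Big| \leq C_0 \|\cov(\eta)\|^{1/2} \left( 1 + \int h \log h \, d\eta \right).
\]
\end{lemma}

\begin{proof}
We may assume that $\eta$ is centered. For a unit vector $u$ put $g(x) = x \cdot u / (C_0 \|\cov(\eta)\|^{1/2})$. Integrate Young's inequality $gh \leq h \log h - h + e^g$ against $\eta$ and use \eqref{eq_borell}.
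\end{proof}

Apply the lemma with $\eta = \nu$ and $h = f^2$. By \eqref{eq_lsi} and since $t \leq \lambda$, at the base point
\begin{equation}\label{eq_drift}
|b - a| \leq C_0 \|A\|^{1/2} \left( 1 + \frac{2\lambda}{t} \right) \leq 3 C_0 \|A\|^{1/2} \cdot \frac{\lambda}{t}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem_cov}]
Let $X$ have law $\mu_{t,\theta}$ and put $Y = X - a$. The first three $\theta$-derivatives of $\log I_1$ are $a$, $A$ and
\[
A_k := \partial A / \partial \theta_k = \EE \, Y_k \, (Y \otimes Y) \qquad \qquad (k = 1, \ldots, n).
\]
By \eqref{eq_heat} we have $\cH \log I_1 = - |a|^2/2$. Taking the Hessian in $\theta$ gives $\cH A = -A^2 - \sum_k a_k A_k$. From now on we work at the base point. We have
\[
\cD A = - A^2 + \EE \, \langle Y, b - a \rangle \, (Y \otimes Y).
\]
For a unit vector $u$, the Cauchy--Schwarz inequality, \eqref{eq_borell} and \eqref{eq_drift} yield
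\begin{equation}\label{eq_DA}
\langle (\cD A) u, u \rangle \leq \EE \, \langle Y, b-a \rangle \langle Y, u \rangle^2 \leq C \|A\|^{3/2} |b - a| \leq \frac{C' \lambda}{t} \|A\|^2.
\end{equation}

Next, let $M = \EE \, \langle Y, u \rangle (Y \otimes Y)$, the matrix whose columns are $A_1 u, \ldots, A_n u$. Since $Y$ is centered, the Cauchy--Schwarz and Poincar\'e inequalities give
\[
|M|^4 = \big( \EE \, \langle Y, u \rangle \langle MY, Y \rangle \big)^2 \leq \|A\| \cdot \var \langle MY, Y \rangle \leq \|A\| \cdot \frac{4}{\lambda} \, \EE |MY|^2 \leq \frac{4}{\lambda} \|A\|^2 |M|^2.
\]
As $|M|^2 = \sum_k \langle A_k^2 u, u \rangle$ and $u$ is arbitrary,
\begin{equation}\label{eq_third}
\sum_{k=1}^n A_k^2 \leq \frac{4}{\lambda} \|A\|^2 \cdot \id.
\end{equation}

Finally, let $S$ and $K$ be symmetric matrices, written in an orthonormal basis in which $S = \mathrm{diag}(s_1, \ldots, s_n)$. By Duhamel's formula and the convexity of the exponential,
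\[
\frac{d^2}{d\varepsilon^2} \Big|_{\varepsilon = 0} \tr \, e^{S + \varepsilon K} = \sum_{i,j} K_{ij}^2 \int_0^1 e^{r s_i + (1-r) s_j} \, dr \leq \sum_{i,j} K_{ij}^2 \, \frac{e^{s_i} + e^{s_j}}{2} = \tr ( e^S K^2 ).
\]
Use this with $S = pA$ and $K = pA_k$. The chain rule gives
\[
\cD \Phi \leq \frac{\cD \, \tr \, e^{pA}}{p \, \tr \, e^{pA}} \leq \tr \left[ \frac{e^{pA}}{\tr \, e^{pA}} \left( \cD A + \frac{p}{2} \sum_{k=1}^n A_k^2 \right) \right].
\]
The matrix $e^{pA} / \tr \, e^{pA}$ is positive definite with trace one, so \eqref{eq_DA} and \eqref{eq_third} complete the proof.
\end{proof}

\section{Proof of the main result}\label{sec_proof}

It remains to deal with the part of the measure that lies outside the ball. We use the Lyapunov function argument of Bakry, Barthe, Cattiaux and Guillin \cite{BBCG}, keeping track of the dimension. From now on $R = 10 C_0 n$ and $B = \{ |x| \leq R \}$.

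\begin{lemma}\label{lem_tail}
Let $\mu$ be an isotropic probability measure with density $e^{-V}$, where $V: \RR^n \to \RR$ is smooth and convex. For any bounded, smooth function $g$ with a bounded gradient,
\[
\int g^2 \, d\mu \leq 4 \int_B g^2 \, d\mu + 16 C_0^2 \int |\nabla g|^2 \, d\mu.
\]
\end{lemma}

\begin{proof}
Fix $x \in \RR^n$ and let $X$ have law $\mu$. The random vector $(x + X)/2$ has mean $x/2$, and its density with respect to $\mu$ is $h(y) = 2^n e^{V(y) - V(2y - x)}$. By convexity,
\[
\log h \left( \frac{x + X}{2} \right) \leq n + \frac{V(x) - V(X)}{2} \leq n + \frac{\nabla V(x) \cdot (x - X)}{2}.
\]
Taking expectations gives $\int h \log h \, d\mu \leq n + x \cdot \nabla V(x)/2$. Lemma \ref{lem_entropy} thus implies that
\[
x \cdot \nabla V(x) \geq |x| / C_0 - 4n.
\]
Consequently the Lipschitz vector field $F(x) = x / \max \{ |x|, R \}$ satisfies $|F| \leq 1$ and, almost everywhere,
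\[
C_0 \left( F \cdot \nabla V - \mathrm{div} F \right) \geq \frac{|x| - 5 C_0 n}{\max \{ |x|, R \}} \geq \frac{1}{2} - 1_B.
\]
If $g$ is compactly supported, we multiply by $g^2$ and integrate by parts to get
\[
\frac{1}{2} \int g^2 \, d\mu - \int_B g^2 \, d\mu \leq 2 C_0 \int g \, F \cdot \nabla g \, d\mu \leq \frac{1}{4} \int g^2 \, d\mu + 4 C_0^2 \int |\nabla g|^2 \, d\mu.
\]
In general, apply this to $g(x) \chi(x/r)$, where $\chi$ is a smooth cutoff function equal to one near the origin, and let $r \to \infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Suppose first that $\mu$ has a smooth, positive density $e^{-V}$. The measure $\nu_0$ of Corollary \ref{cor_ball} is proportional to $1_B \, e^{-|x|^2/(2R^2)} \mu$. By Markov's inequality $\mu(B) \geq 1 - n/R^2 \geq 0.99$, and hence
\[
\frac{1}{2} \leq \frac{d\nu_0}{d\mu} \leq 2 \qquad \text{on } B.
\]
In particular $\cov(\nu_0) \leq 2 \cdot \id$, and Corollary \ref{cor_ball} gives $C_P(\nu_0) \leq C (\log n)^2$. Let $\vphi$ be smooth and compactly supported. Lemma \ref{lem_tail} with $g = \vphi - \int \vphi \, d\nu_0$ yields
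\begin{align*}
\var_\mu(\vphi) & \leq 8 \, \var_{\nu_0}(\vphi) + 16 C_0^2 \int |\nabla \vphi|^2 \, d\mu \\
& \leq 16 \left( C_P(\nu_0) + C_0^2 \right) \int |\nabla \vphi|^2 \, d\mu \leq C' (\log n)^2 \int |\nabla \vphi|^2 \, d\mu.
\end{align*}

Now let $X$ have an arbitrary isotropic, log-concave law $\mu$, and let $Z$ be an independent standard Gaussian vector. For $0 < s < 1$ the law of $\sqrt{1-s} \, X + \sqrt{s} \, Z$ is isotropic and has a smooth, positive density, which is log-concave by the Pr\'ekopa--Leindler inequality. Letting $s \to 0$, we obtain $\var_\mu(\vphi) \leq C' (\log n)^2 \int |\nabla \vphi|^2 d\mu$ for all smooth, compactly-supported $\vphi$. Since $\mu$ has a density, mollification extends this inequality to compactly-supported Lipschitz functions. Multiplying by the cutoffs $\chi(x/r)$ extends it to all locally-Lipschitz $\vphi \in L^2(\mu)$.
\end{proof}

\begin{remark}
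One more term in $J$ recovers the bound $\psi_n \leq C \sqrt{\log n}$ of \cite{K_log}. Put $\tau = p^2 t$, minimize $J - \tau^{1/4}$ over $[R^{-2}, p^{-2}] \times \RR^n$, and let $m = p \lambda e^{\|A\|}$ at the minimizer. Lemma \ref{lem_lich} says that $\tau \leq (p\lambda)^2 \|A\|$. If $\tau = 1$, this gives $m \geq 1$. If $\tau < 1$, then \eqref{eq_test} becomes
\[
\frac{1}{p} + \frac{\tau^{1/4}}{4} \leq t \|A\| + C \lambda \|A\|^2 + \frac{2 \tau}{p \lambda} \|A\|^2 \leq C' \left( \frac{m}{p} + \tau^{1/4} \sqrt{m} \right),
\]
where we used $t \leq \lambda$ and $\tau^{3/4} \leq (p\lambda)^{3/2} \|A\|^{3/4}$. In both cases $m \geq c$. The added term lies in $[-1,0]$, so Corollary \ref{cor_ball} holds with $\log R$ in place of $(\log R)^2$, and Theorem \ref{thm_main} with $\log n$ in place of $(\log n)^2$. The argument does not give the dimension-free bound of \cite{BaKa, BKL, M_moment, SZ}, since both the smoothing of $\|A\|$ and the range of $\log t$ depend on $n$.
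\end{remark}

\end{document}
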